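\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}[1]{\widehat{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Long-range dependence between Pareto fronts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nondominated sorting splits a point cloud into layers called Pareto fronts, and a transport equation predicts how many points each front carries. We ask how the errors of this prediction on different fronts are related. For $n$ uniform points in the square, we prove that the errors on consecutive fronts converge jointly to a stationary Gaussian sequence. At every depth in the bulk, the limiting correlation of two adjacent fronts is $2\int_0^\infty e^{-s}(1+s)^{-1}ds-1\approx0.193$. The correlations are not summable: the limiting variance for $m$ consecutive fronts grows like $m^{4/3}$, with a constant that we identify. When $m\to\infty$ with $m\le n^{1/12}$, the partial sums of the errors converge to fractional Brownian motion with Hurst index $2/3$. The same results describe the pile sizes in patience sorting.
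\end{abstract}

\section{Introduction}

Ranking multivariate data by dominance is a basic step in multiobjective optimization and in multi-criteria anomaly detection. Nondominated sorting does this by removing the minimal points of a dataset over and over. The layers removed are the \emph{Pareto fronts}. For random data the fronts approach the level sets of the solution of a Hamilton-Jacobi equation~\cite{CEH}.

Abbasi, Calder and Oberman~\cite{ACO} introduced a second coordinate, the index of a point within its front, and used it to classify anomalies. They gave a formal derivation of a transport equation for this index, which in particular predicts the size of each front. The characteristics of their equation are the fronts themselves. It is solved along each front separately, and it says nothing about how the counts on different fronts interact.

This suggests a question. If one front has more points than predicted, what should we expect of the fronts behind it? One might guess that the surplus was taken from its neighbors, so that the errors cancel. One might also guess that the errors are nearly independent, so that the error over $m$ fronts grows like $\sqrt m$.

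We show that neither guess is correct. First, we find the joint limit law of the within-front indices on consecutive fronts. Adjacent fronts are positively correlated, and we compute the correlation exactly. Second, we prove that the dependence has long range. The error over $m$ fronts grows like $m^{2/3}$, and its scaling limit is a fractional Brownian motion. Thus the fluctuations are Gaussian, but their covariance carries the exponents of the Kardar-Parisi-Zhang (KPZ) class.

Section~\ref{sec:prev} reviews earlier work and lists the results we quote. Section~\ref{sec:new} states the theorems. In Section~\ref{sec:eq} we compute the covariances in an equilibrium model, and in Section~\ref{sec:one} we compare a true Pareto front with that model. Section~\ref{sec:conv} completes the proofs.

\section{Previous work}\label{sec:prev}

\subsection{Nondominated sorting}

Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]^2$, ordered coordinatewise. The front $\F_k$ consists of the points that become minimal once $\F_1,\dots,\F_{k-1}$ are deleted. Equivalently, $X_i\in\F_k$ when the longest chain ending at $X_i$ has $k$ points. Set
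\[V_n(k,x)=\#\big(\F_k\cap([0,x]\times[0,1])\big).\]
At the abscissa of a point of $\F_k$ this is the within-front index of~\cite{ACO}, and $V_n(k,1)=\#\F_k$.

The front $\F_k$ follows the curve $u=k/\sqrt n$, where $u=2\sqrt{x_1x_2}$. The transport equation of~\cite{ACO} is $u_{x_2}v_{x_1}-u_{x_1}v_{x_2}=1$ with $v=0$ on $\{x_2=1\}$, and its solution is $v=-\sqrt{x_1x_2}\log x_2$. Evaluating $\sqrt n\,v$ on the curve gives the prediction
\[\mu_n(k,x)=\frac k2\log\frac{4nx}{k^2}\]
for $V_n(k,x)$. The simulations in~\cite{ACO} show relative errors of order about $n^{-1/4}$.

The size of the first front is classical; see~\cite{BHLT} for central limit theorems. He, Nguyen and Zeh~\cite{HNZ} bound the expected sizes of later fronts. The fronts are also the piles obtained by patience sorting a random permutation, and Aldous and Diaconis~\cite{AD} discuss their sizes in that language. We know of no earlier result on the joint fluctuations of front sizes at depths of order $\sqrt n$.

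The closest results concern spatial averages of KPZ interfaces. That their variance grows like $t^{4/3}$ in time is a long-standing prediction in physics~\cite{BKS,Krug}. Pu~\cite{Pu} proved central limit theorems for averages of Airy processes, and Chen and Pu~\cite{CP} proved a multi-time version for the flat KPZ fixed point. Those theorems are about the KPZ scaling limit, whose unit of height corresponds to about $n^{1/6}$ fronts. They do not resolve individual fronts.

\subsection{Longest chains}

Let $\Pi$ be a unit Poisson process in the plane, and let $L(x,y)$ be the length of the longest chain of $\Pi$ in $(0,x]\times(0,y]$. A \emph{down-right path} is a finite concatenation of segments directed down or to the right. We write $c,C$ for positive constants that may change from line to line. We use three known facts.

\medskip\noindent\textbf{(F1) Tail bounds}~\cite{BDJ,LM,LMR}. For $t\ge\max(1,\sqrt{xy})$ and $\lambda\ge0$,
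\[\P\big(|L(x,y)-2\sqrt{xy}|\ge\lambda t^{1/3}\big)\le Ce^{-c\sqrt\lambda}.\]

\medskip\noindent\textbf{(F2) The Schur process} (\cite[Theorem 2.3]{BO}; see~\cite{Kra} for the underlying bijection). For partitions $\mu\subset\lambda$ put $s_{\lambda/\mu}(a)=f^{\lambda/\mu}a^{|\lambda/\mu|}/|\lambda/\mu|!$, where $f^{\lambda/\mu}$ counts standard tableaux of the skew shape. Put $s_{\lambda/\mu}=0$ if $\mu\not\subset\lambda$. Take a down-right path from the $y$-axis to the $x$-axis with vertices $A_0,\dots,A_N$. Let $\lambda^i$ be the Robinson-Schensted shape of the points of $\Pi$ in the rectangle spanned by $0$ and $A_i$. Its first row has length $L(A_i)$. The probability of a sequence $\emptyset=\lambda^0,\lambda^1,\dots,\lambda^N=\emptyset$ is $e^{-\text{area under the path}}$ times one factor for each segment. The factor is $s_{\lambda^i/\lambda^{i-1}}(a)$ for a horizontal segment of length $a$, and $s_{\lambda^{i-1}/\lambda^i}(a)$ for a vertical one. We also need the skew Cauchy identity~\cite[I.5]{Mac}
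\begin{equation}\label{eq:cauchy}
e^{-ab}\sum_\lambda s_{\lambda/\alpha}(a)s_{\lambda/\beta}(b)=\sum_\mu s_{\alpha/\mu}(b)s_{\beta/\mu}(a).
\end{equation}

\medskip\noindent\textbf{(F3) Sources and sinks.} Add independent Poisson points of rate $\alpha$ on the positive $x$-axis and of rate $\beta$ on the positive $y$-axis. Let $L_{\alpha,\beta}$ be the length of the longest chain that may begin along one axis. If $\alpha\beta=1$, the jumps of $L_{\alpha,\beta}$ along horizontal and vertical lines are Poisson processes of rates $\alpha$ and $\beta$~\cite{CG05}. By~\cite[Theorem 2.1]{CG06} and symmetry,
\begin{equation}\label{eq:CG}
\Var L_{1,1}(x,y)\ge|x-y|.
\end{equation}
For each $\theta\in\R$, as $t\to\infty$,
\begin{equation}\label{eq:BR}
t^{-1/3}\big(L_{1,1}(t+\theta t^{2/3},t-\theta t^{2/3})-2t\big)\Longrightarrow\chi_\theta,
\end{equation}
where $\chi_\theta$ has a Baik-Rains distribution~\cite{BR,PS}. The even function $g(\theta)=\Var\chi_\theta$ is the scaling function of Pr\"ahofer and Spohn~\cite{PS}, and $g(0)>0$.

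\section{New fluctuation limits}\label{sec:new}

Fix $\rho\in(0,2)$ and integers $k=k_n$ with $k/\sqrt n\to\rho$. For integers $l\ge0$ and $x\in(\rho^2/4,1]$, define
\[G_n(l,x)=\frac{V_n(k+l,x)-\mu_n(k+l,x)}{n^{1/4}},\qquad v_\rho(x)=\frac\rho2\log\frac{4x}{\rho^2}.\]
Thus $v_\rho$ is the solution of the transport equation along the limiting front. Convergence of random fields always refers to finite-dimensional distributions.

\begin{theorem}[Joint Gaussian Limit]\label{thm:joint}
There is an even function $r:\Z\to\R$, independent of $\rho$, such that $G_n$ converges to the centered Gaussian field $G$ with
\[\boxed{\ \E\,G(l,x)G(l',x')=r(l-l')\,v_\rho(x\wedge x').\ }\]
Its first two values are
\[r(0)=\frac12,\qquad r(1)=\int_0^\infty\frac{e^{-s}}{1+s}\,ds-\frac12=0.0963\ldots\]
\end{theorem}

The integral is the Euler-Gompertz constant. The next theorem shows that $r$ is not summable.

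\begin{theorem}[Long-Range Dependence]\label{thm:long}
As $m\to\infty$,
\[\sigma_m^2:=\sum_{l,l'=1}^m r(l-l')\sim\kappa\,m^{4/3},\qquad\text{where }\ \kappa=2^{-4/3}\int_\R\big(g(\theta)-2|\theta|\big)\,d\theta\in(0,\infty).\]
\end{theorem}

The integral is twice the second moment of $g''/4$. That moment is evaluated numerically in~\cite{PS} as $0.510523$, which gives $\kappa\approx0.405$. We can also let the number of fronts grow with the sample size.

\begin{theorem}[Fractional Brownian Limit]\label{thm:fbm}
Let $m=m_n\to\infty$ with $m\le n^{1/12}$. Then
\[(s,x)\longmapsto\frac1{\sqrt\kappa\,m^{2/3}}\sum_{l=1}^{\lfloor ms\rfloor}G_n(l,x),\qquad s\ge0,\]
converges to the centered Gaussian field with covariance
\[\boxed{\ \tfrac12\big(s^{4/3}+s'^{4/3}-|s-s'|^{4/3}\big)\,v_\rho(x\wedge x').\ }\]
\end{theorem}

The limit is a fractional Brownian sheet, with Hurst index $2/3$ across the fronts and $1/2$ along them. Taking $x=1$ gives the statements about front sizes and patience sorting. Increasing transformations of the coordinates do not affect the sorting, so the theorems cover any two independent criteria with continuous distributions.

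The proofs compare the fronts with an equilibrium model in which each front is a random walk. The comparison cannot be global. In equilibrium the number of points on a front has variance equal to its mean, whereas $r(0)=\frac12$. The reason is that a true front is held close to a hyperbola. We will show that it behaves locally like a random walk \emph{bridge}.

\section{Fronts in equilibrium}\label{sec:eq}

\subsection{The covariance function}

A \emph{staircase} is a right-continuous nonincreasing step function. We represent a front by the lower boundary of the region it dominates. This is a staircase that jumps down to each point of the front. The front that follows a staircase $z$ is
\[\T z(x)=\inf\{y':(x',y')\in\Pi,\ x'\le x,\ y'>z(x')\}.\]
Points strictly above $\T z$ play no part in determining it. Given $z$ and $\T z$ they are therefore still Poisson. This is the usual spatial Markov property.

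A \emph{free staircase} jumps at the times of a unit Poisson process, by independent exponential amounts of mean one. Let $\zeta_0$ be a free staircase on $\R$ with $\zeta_0(0)=0$, independent of $\Pi$, and let $\zeta_l=\T^l\zeta_0$. We call this the \emph{equilibrium model}. Its increments are stationary in $x$. Write $N_l(I)$ for the number of jumps of $\zeta_l$ in $I$.

The gaps between the $\zeta_l$ form Sepp\"al\"ainen's stick process~\cite{Sep}. The next lemma is Burke's argument for that process; compare~\cite{CG05}.

\begin{lemma}\label{lem:burke}
The sequence $(\zeta_{l+1}-\zeta_1(0))_{l\ge0}$ has the same law as $(\zeta_l)_{l\ge0}$. The gaps $\zeta_l(0)-\zeta_{l-1}(0)$, $l\ge1$, are independent exponentials of mean one.
\end{lemma}
\begin{proof}
The gap $\eta=\zeta_1-\zeta_0$ is a stationary Markov process in $x$. For $0<a<b$ it jumps from $a$ to $b$ at rate $e^{-(b-a)}db$, and from $b$ to $a$ at rate $da$. It is irreducible and satisfies detailed balance for $e^{-a}da$, so this is its marginal law and it is reversible. Reversal exchanges the upward jumps, which are those of $\zeta_0$, with the downward jumps, which are those of $\zeta_1$. Hence $\zeta_1$ is a free staircase, and its jumps before time $0$ are independent of $\eta(0)$. The later gaps at time $0$ depend only on these jumps and on the positions, relative to $\zeta_1$, of the points above it. The spatial Markov property and induction give both claims.
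\end{proof}

We need a local version of $\T$. Define $\T_q$ by adding the constraint $x'>x-q$ to the infimum. It agrees with $\T$ at $x$ whenever $\T z$ jumps in $(x-q,x]$. Induction on $l$ gives the following.
\begin{equation}\label{eq:local}
\begin{minipage}{0.86\textwidth}
If each of $\T z,\dots,\T^lz$ jumps in every subinterval of $(0,a]$ of length $q$, then $\T^lz=\T_q^lz$ on $[lq,a]$.
\end{minipage}
\end{equation}
The \emph{data on an interval} $I$ consist of the times and sizes of the jumps of the base staircase $z$ in $I$, together with the points $(x,y-z(x))$ for which $(x,y)\in\Pi$, $x\in I$ and $y>z(x)$. These shifted points form a Poisson process independent of $z$. The value $\T_q^lz(x)-z(x)$ depends only on the data on $(x-lq,x]$. In equilibrium, the data on disjoint intervals are independent.

Suppose that $(X,Y)$ agrees with a pair of independent variables outside an event of probability $p$. Then Davydov's inequality~\cite[Appendix III]{HH} gives
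\begin{equation}\label{eq:dav}
|\Cov(X,Y)|\le Cp^{1/2}\|X-\E X\|_4\|Y-\E Y\|_4.
\end{equation}
Each $N_l$ is a unit Poisson process. Let $I,I'$ be unit intervals at distance $d\ge m\ge\max(l,l',1)$. Taking $q=d/m$ in \eqref{eq:local} and using \eqref{eq:dav}, we get
\begin{equation}\label{eq:decay}
|\Cov(N_l(I),N_{l'}(I'))|\le Cme^{-cd/m}.
\end{equation}
By this and Lemma~\ref{lem:burke}, we may \emph{define} a bounded even function $r$ by
\begin{equation}\label{eq:r}
r(l-l')=\lim_{x\to\infty}\frac1x\Cov\big(N_l(0,x],N_{l'}(0,x]\big)-\frac12.
\end{equation}

\begin{lemma}\label{lem:r1}
The values $r(0)$ and $r(1)$ are those stated in Theorem~\ref{thm:joint}.
\end{lemma}
\begin{proof}
Since $N_0$ is Poisson, $r(0)=\frac12$. Let $f(a)=(1+a)^{-1}-\log(1+a)$, so that $-af'(a)=1-(1+a)^{-2}$. The generator of $\eta$ sends $f$ to
\[\int_0^\infty e^{-s}f'(a+s)\,ds-\int_0^asf'(s)\,ds=-\frac1{1+a}+\Big(a-1+\frac1{1+a}\Big)=a-1.\]
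The jump rates of $N_0$ and $N_1$ are $1$ and $\eta$, so $N_0(0,x]-N_1(0,x]+f(\eta(x))$ is a martingale. Computing its variance from its jumps yields
\[2(r(0)-r(1))=2\iint_{0<a<b}e^{-b}\big(1+f(b)-f(a)\big)^2\,da\,db.\]
Integrate the vanishing drift of the martingale against $f(a)e^{-a}da$. This shows that $1+f(b)-f(a)$ is orthogonal to $f(b)-f(a)$ for the measure above. Therefore
\[r(0)-r(1)=1+\int_0^\infty se^{-s}f'(s)\,ds=\int_0^\infty\frac{e^{-s}}{(1+s)^2}\,ds=1-\int_0^\infty\frac{e^{-s}}{1+s}\,ds.\qedhere\]
\end{proof}

\subsection{Long-range dependence}

The number of points on $m$ fronts is close to the area that they sweep out. We measure this area along the diagonal direction. This accounts exactly for the constant $\frac12$ subtracted in \eqref{eq:r}.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $t=m/2\ge1$. Define the stationary process $D(x)=\zeta_m(x+t)-\zeta_0(x)$, and let $K(s)=\Cov(D(0),D(s))$.

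\emph{Step 1: Reduction to $K$.} Fix $m$ and let $x\to\infty$. We have $\Var\zeta_0(x)=2x$. The difference between $\zeta_0(x)$ and $\zeta_l(x)-\zeta_l(0)$ is bounded in $L^2$, so Lemma~\ref{lem:burke} gives $\Cov(N_l(0,x],\zeta_0(x))=-x+O(\sqrt x)$. Hence
\[\frac1x\Var\Big(\sum_{l=1}^mN_l(0,x]+t\zeta_0(x)\Big)\longrightarrow\sigma_m^2+\frac{m^2}2-2tm+2t^2=\sigma_m^2.\]
The process $\sum_{l=1}^mN_l(0,x]-\int_0^x(\zeta_m-\zeta_0)$ is a martingale of variance $mx$. Also, $\int_0^x(\zeta_m-\zeta_0)+t\zeta_0(x)$ differs from $\int_{-t}^{x-t}D$ by a variable bounded in $L^2$. We show in Step 4 that $K$ is integrable. It follows that
\begin{equation}\label{eq:red}
\Big|\sigma_m-\Big(\int_\R K\Big)^{1/2}\Big|\le\sqrt m.
\end{equation}
Let $S(s)=\Var\zeta_m(t+s)$. The increments of $\zeta_0$ and of $\zeta_m$ over a length $|s|$ have variance $2|s|$. Polarization and stationarity, used as in~\cite{DMO}, give
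\begin{equation}\label{eq:polar}
K(s)=\tfrac12\big(S(s)+S(-s)\big)-2|s|.
\end{equation}

\emph{Step 2: Sources and sinks.} For $x,y\ge0$ let $H(x,y)=\#\{l\ge1:\zeta_l(x)\le y\}$. This is the length of the longest chain above $\zeta_0$ in $(-\infty,x]\times(-\infty,y]$. Splitting a chain where it enters the positive quadrant shows that $H$ is a longest chain function with boundary points counted by $H(\cdot,0)$ and $H(0,\cdot)$. These two processes and the points inside the quadrant are independent.

By Lemma~\ref{lem:burke}, $H(0,\cdot)$ is a unit Poisson process. Once its first flat piece is removed, the right half of $\zeta_0$ has the law of the left half reflected in the diagonal. So $H(\cdot,0)$ is a unit Poisson process delayed by an independent exponential time, that is, a Poisson process without its first point. We can therefore couple so that
\begin{equation}\label{eq:H}
L_{1,1}-1\le H\le L_{1,1},\qquad L\le H.
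\end{equation}

\emph{Step 3: Tails and the pointwise limit.} We use an identity of Rains~\cite{Rains} in the manner of~\cite{EJS}. Let $\beta=e^{-\tau}<1$. Changing the rate on $[0,x]\times\{0\}$ from $1/\beta$ to $1$ has density $\beta^{J}e^{(1/\beta-1)x}$, where $J$ counts the points there. By (F3), $L_{1/\beta,\beta}(x,y)-J$ is Poisson of mean $\beta y$. Hence
\[\E e^{\tau L_{1,0}(x,y)}\le\E e^{\tau L_{1,\beta}(x,y)}=\exp\big((e^\tau-1)x+(1-e^{-\tau})y\big).\]
Use $L_{1,1}=\max(L_{1,0},L_{0,1})$ and take $\tau=t^{-1/3}$. For $0\le d\le t$ and $d'\ge0$ we obtain
\begin{equation}\label{eq:upper}
\P\big(L_{1,1}(t,t-d)\ge2t+d'\big)\le Ce^{-c(d+d')/t^{1/3}}.
\end{equation}
Now $\zeta_m(x)\le y$ exactly when $H(x,y)\ge2t$. Thus (F1) bounds the upper tail of $D(0)=\zeta_m(t)$, and \eqref{eq:upper} bounds its lower tail down to $0$. The latter bound extends down to $-5t$ after changing $c$. Beyond that we use $\zeta_m(t)\ge\zeta_0(t)$ and $\E e^{-\zeta_0(t)/2}=e^t$. Altogether,
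\begin{equation}\label{eq:Dtail}
\P\big(|D(0)-t|\ge\lambda t^{1/3}\big)\le Ce^{-c\lambda^{1/6}},\qquad\lambda\ge0.
\end{equation}

Let $s=\theta t^{2/3}$. For fixed $\theta$ and $\lambda$, (F3) and \eqref{eq:H} give
\[H(t+s,t-s+\lambda t^{1/3})=L_{1,1}(t+s,t-s)+\lambda t^{1/3}+o_\P(t^{1/3}).\]
By \eqref{eq:BR}, $t^{-1/3}(\zeta_m(t+s)-t+s)\Rightarrow-\chi_\theta$. The fourth moments are bounded, by \eqref{eq:Dtail} and the identity $\zeta_m(t+s)=D(s)+\zeta_0(s)$. So the variances converge, and \eqref{eq:polar} gives
\begin{equation}\label{eq:point}
t^{-2/3}K(\theta t^{2/3})\longrightarrow g(\theta)-2|\theta|.
\end{equation}

\emph{Step 4: Domination.} We claim that
\begin{equation}\label{eq:dom}
|K(2\theta t^{2/3})|\le Ct^{2/3}e^{-c\theta^c},\qquad\theta\ge0,\ t\ge1.
\end{equation}
By \eqref{eq:Dtail} we may assume that $\theta$ is large. Put $s=\theta t^{2/3}$ and $d=\theta^{3/4}t^{1/3}\le s/2$.

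The value $\zeta_m(x)$ is the least final height of a chain of $m$ points above $\zeta_0$ with abscissae at most $x$. Modify $D(s)$ by allowing only chains below the diagonal, and modify $D(-s)$ by allowing only chains above it. The modified variables use opposite halves of $\zeta_0$ and disjoint parts of $\Pi$, so they are independent. By \eqref{eq:dav} and \eqref{eq:Dtail}, it suffices to show that each modification has an effect with probability at most $Ce^{-c\theta^c}$.

By \eqref{eq:Dtail} and Bernstein's inequality for $\zeta_0(\pm s)$, we may assume that the optimal chain for $D(\pm s)$ lies below and to the left of
\[A=(A_1,A_2)=(t\pm s,\ t\mp s+d).\]
Suppose it has a point on the wrong side of the diagonal. That point is above $\zeta_0$, so its larger coordinate is positive. The polygonal line through the chain and on to $A$ then meets the diagonal at some $(a,a)$ with $0\le a\le\min(A_1,A_2)\le t$. Writing $L'(a)$ for the length of the longest chain from $(a,a)$ to $A$, we have $H(a,a)+L'(a)\ge2t$. Since $A$ is in the positive quadrant, $s\le2t$ and $A_1+A_2\le3t$. Therefore
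\[2\sqrt{A_1A_2}\le A_1+A_2-\frac{(A_1-A_2)^2}{2(A_1+A_2)}\le2t-\tfrac14\theta^2t^{1/3}.\]
So one of the following holds for some $a$ in this range:
\[H(a,a)-2a\ge\tfrac18\theta^2t^{1/3},\qquad 2a+L'(a)-2\sqrt{A_1A_2}\ge\tfrac18\theta^2t^{1/3}.\]
In the first case, stop at the least such $a$ and append a longest chain in $(a,t)^2$. In the second, stop at the greatest such $a$ and prepend a longest chain in $(0,a)^2$. In each case the new square is unexplored. By (F1), with conditional probability at least $\frac12$ the new chain falls short of twice the side length by at most $Ct^{1/3}$. The two cases thus have probabilities at most
\[2\P\big(H(t,t)-2t\ge(\tfrac18\theta^2-C)t^{1/3}\big)\quad\text{and}\quad2\P\big(L(A)-2\sqrt{A_1A_2}\ge(\tfrac18\theta^2-C)t^{1/3}\big).\]
Now \eqref{eq:upper} and (F1) prove \eqref{eq:dom}.

\emph{Step 5: Conclusion.} By \eqref{eq:point}, \eqref{eq:dom} and dominated convergence, $m^{-4/3}\int K\to\kappa<\infty$. The variables in \eqref{eq:BR} have bounded fourth moments, by \eqref{eq:upper}, (F1) and the Poisson increments in (F3). Hence \eqref{eq:CG} gives $g(\theta)\ge2|\theta|$. The triangle inequality gives $\sqrt{S(s)}\ge\sqrt{S(0)}-\sqrt{2|s|}$, and so $\sqrt{g(\theta)}\ge\sqrt{g(0)}-\sqrt{2|\theta|}$. Thus $g(\theta)>2|\theta|$ near $0$, and $\kappa>0$. The theorem follows from \eqref{eq:red}.
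\end{proof}

\section{The law of a single front}\label{sec:one}

We now sort the points of $\Pi$ in the positive quadrant. The $k$th front is the staircase $z_k(x)=\inf\{y:L(x,y)\ge k\}$. The joint law of the fronts is invariant under the \emph{scalings} $(x,y)\mapsto(ax,y/a)$.

A quantity is \emph{negligible} if it is at most $e^{-k^c}$ for some $c>0$ and all large $k$. An event is negligible if its probability is. We write $X\prec B$, or $X=O_\prec(B)$, if $\{|X|>k^\eps B\}$ is negligible for every $\eps>0$. All such estimates are uniform in the auxiliary indices, so we may take unions over polynomially many of them. By (F1) and monotonicity, for any fixed $C$,
\begin{equation}\label{eq:shape}
\sup_{k/C\le x\le Ck}\Big|z_k(x)-\frac{k^2}{4x}\Big|\prec k^{1/3}.
\end{equation}

\subsection{A monotone density}

For a down-right path $\gamma$ in the open quadrant, define
\[p(\gamma)=\P(L=k-1\text{ everywhere on }\gamma).\]
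Let $A_0,\dots,A_M$ be an antichain listed from left to right, and let $\gamma$ join each point to the next by going right and then down. If we add these points to $\Pi$, they become consecutive points of the $k$th front exactly when $L=k-1$ on $\gamma$. Indeed, the condition at $A_i$ says that $A_i$ has depth $k$, and the condition at the outer corners excludes further points of that depth in between. By the Mecke formula~\cite{LP}, $p(\gamma)$ is the intensity with which $A_0,\dots,A_M$ occur as consecutive points of the front.

\begin{lemma}[Monotonicity]\label{lem:mono}
If $\gamma'$ lies weakly below $\gamma$ and has the same endpoints, then $p(\gamma')\ge p(\gamma)$.
\end{lemma}
\begin{proof}
On a common grid, we pass from $\gamma$ to $\gamma'$ by removing one rectangle at a time. So we may assume that $\gamma$ goes right by $a$ and then down by $b$ where $\gamma'$ goes down and then right, and that the paths agree elsewhere. Extend both to the axes in the same way and apply (F2). The events depend only on the first rows at the vertices.

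Fix the partitions at all common vertices. Let $\alpha,\beta$ be those at the two common corners of the rectangle, so that $\alpha_1=\beta_1=k-1$. We must show that
\[e^{-ab}\sum_{\lambda_1=k-1}s_{\lambda/\alpha}(a)s_{\lambda/\beta}(b)\le\sum_{\mu_1=k-1}s_{\alpha/\mu}(b)s_{\beta/\mu}(a).\]
Delete the first row of each partition. The skew shapes do not change. The right side becomes the full right side of \eqref{eq:cauchy} for the shortened $\alpha$ and $\beta$. The left side becomes the left side of \eqref{eq:cauchy} restricted to partitions with first row at most $k-1$.
\end{proof}

\subsection{Comparison with a free staircase}

The next two lemmas replace the resampling arguments available for Brownian line ensembles~\cite{CH}. The use of supporting lines in the first was suggested by the concave majorants in Hammond's method; see~\cite{CHH}.

\begin{lemma}[Rare Events]\label{lem:rare}
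An event determined by the increments on $[k/2-k^{2/3},k/2+k^{2/3}]$ that is negligible for a free staircase is negligible for $z_k$.
\end{lemma}
\begin{proof}
Fix a small $\eps>0$ and let $\delta=k^{-1/3+\eps}$. Minimize $z_k(x)+(1+\delta)x$ and $z_k(x)+(1-\delta)x$ over $[k/4,k]$. By \eqref{eq:shape}, outside a negligible event the minima are attained at points $A,B\in[0,k]^2$ of the front, whose abscissae are within $k\delta/8$ of $k/2-k\delta/4$ and $k/2+k\delta/4$. The path $\gamma$ of the front from $A$ to $B$ lies above the line of slope $-1-\delta$ through $A$, and above the line of slope $-1+\delta$ through $B$. Call a path with all these properties admissible. If $B-A=(a,-b)$, then $k\delta/4\le a\le k\delta$ and $|b-a|\le\delta a$. We claim that every admissible path satisfies
\begin{equation}\label{eq:pbound}
p(\gamma)\le\exp(-a-b+k^{4\eps}).
\end{equation}

Let $\Gamma$ be the set of down-right paths from $A$ to $B$ that lie below $\gamma$, begin downward, end to the right, and have inner corners $Q_1,\dots,Q_M$ with $M\ge2$. Give it Lebesgue measure in the $2M-2$ free coordinates, summed over $M$. For $\gamma'\in\Gamma$, let $\gamma''$ be the part from $Q_1$ to $Q_M$. Lemma~\ref{lem:mono} gives $p(\gamma)\le p(\gamma')\le p(\gamma'')$. Fix the two ends $Q,Q'$ of $\gamma''$. By the Mecke formula, the integral of $p(\gamma'')$ over the number and positions of its other corners is $\P(L(Q)=L(Q')=k-1)\le1$. The two ends range over segments of lengths $b$ and $a$. Hence $p(\gamma)|\Gamma|\le ab$.

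We bound $|\Gamma|$ from below. Let $R$ range over the unit square with upper right corner $\frac12(A+B)-(0,\delta a)$. Then $R$ is below both supporting lines, so the segments $AR$ and $RB$ lie below $\gamma$. The paths that cross an $a'\times b'$ rectangle in $j$ pairs of steps, down and then right, have measure $(a'b')^{j-1}/((j-1)!)^2$. Some cyclic shift of the pairs keeps such a path below its chord, so at least a fraction $1/j$ of them stay below the chord. For $j=\sqrt{a'b'}+O(1)$, Stirling's formula shows that these have measure at least $k^{-C}e^{2\sqrt{a'b'}}$. Apply this to $AR$ and $RB$, with values of $j$ that do not depend on $R$. In both cases
\[2\sqrt{a'b'}=a'+b'-(\sqrt{a'}-\sqrt{b'})^2\ge a'+b'-Ck^{3\eps}.\]
Concatenating and integrating over $R$ gives $|\Gamma|\ge k^{-C}\exp(a+b-Ck^{3\eps})$. This proves \eqref{eq:pbound}.

For fixed $A$, the weight $e^{-a-b}$ is the intensity with which $\gamma$ occurs as an initial piece, ending at a jump, of a free staircase started at $A$. Suppose our event has probability $\pi$ for the free staircase. Integrate \eqref{eq:pbound} over the admissible paths in the event. The point $A$ ranges over an area at most $k^2$, and the number of choices of the final jump is at most a Poisson variable of mean $k$. By Cauchy-Schwarz, the probability of the event for $z_k$ is at most $2k^3e^{k^{4\eps}}\sqrt\pi$ plus a negligible term. This is negligible if $\eps$ is small enough.
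\end{proof}

The lemma extends to events involving independent extra randomness. Indeed, if such an event has probability $\pi$, then its conditional probability given the staircase exceeds $\sqrt\pi$ with probability at most $\sqrt\pi$.

A \emph{bridge} is a free staircase on an interval of length $a$ conditioned on its total drop $b$. For $b>0$, its law is normalized Lebesgue measure on the jump times and sizes, summed over the number of jumps. Replacing part of a free staircase by a fresh bridge with the same end values does not change its law. The same is nearly true of a Pareto front.

\begin{lemma}[Resampling]\label{lem:resample}
Let $k^{0.1}\le\ell\le k^{2/3}$ and let $I\subset[k/2-\ell,k/2+\ell]$ be an interval. Obtain $\tilde z$ from $z_k$ by inserting a fresh bridge on $I$ with the same end values. The total variation distance between the laws of $z_k$ and $\tilde z$ is $O_\prec(\ell^{3/2}/k)$.
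\end{lemma}
\begin{proof}
It suffices to prove this on a window $[x_-,x_+]\supset[k/4,k]$, uniformly in the window. Let $\nu$ be Lebesgue measure on staircases on the window. Its coordinates are the initial height and the jump points, and we sum over the number of jumps. By the Mecke formula, $z_k$ has $\nu$-density
\[P(z)=\int_0^{x_-}p(\gamma_{x_0,z})\,dx_0,\]
where $\gamma_{x_0,z}$ is the graph of $z$ extended horizontally to the left as far as $x_0$. By Lemma~\ref{lem:mono}, raising $z$ while fixing its end values cannot increase $P$. Resampling on $I$ is reversible for $\nu$. So, writing $z=z_k$, the distance we want is at most
\begin{equation}\label{eq:tv}
\E\big(1-P(\tilde z)/P(z)\big)_+.
\end{equation}

Fix a small $\eps>0$ and put $\omega=k^\eps\ell^{1/2}$ and $\ell'=k^{4\eps}\ell$. We may assume that $\ell'\le k^{2/3}$, since otherwise $k^{6\eps}\ell^{3/2}/k>1$. Choose a smooth $0\le\varphi\le1$, supported in $|x-k/2|\le\ell'$ and equal to $1$ on $|x-k/2|\le\ell'/2$, with $|\varphi'|\le C/\ell'$ and $|\varphi''|\le C/\ell'^2$. Let $\psi_s$ be the flow of $\varphi$. It acts on staircases by moving their jump times $x_i$. For $s>0$ it raises $z$ and fixes the end values. Its Jacobian for $\nu$ is
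\[J_s(z)=\prod_i\psi_s'(x_i)=\exp\int_0^s\sum_i\varphi'(\psi_{s'}x_i)\,ds'.\]

For a free staircase, $\sum_i\varphi'(x_i)\prec\ell'^{-1/2}$ because $\int\varphi'=0$. Hence
\[\sup_{0\le s\le\omega}|\log J_s|\prec\omega\ell'^{-1/2}+\omega^2/\ell'\le2k^{-\eps}.\]
Moreover, on $|x-k/2|\le2\ell$ both a free staircase and its resampled version stay within $O_\prec(\ell^{1/2})$ of one line of slope $-1$. On $I$ the map $\psi_\omega$ is a shift by $\omega$. By Lemma~\ref{lem:rare}, outside a negligible event $z=z_k$ therefore satisfies $\tilde z\le\psi_\omega z$ and belongs to
\[\Omega=\{z:J_s(z)\ge\tfrac12\text{ for }0\le s\le\omega\}.\]
Up to a negligible term, \eqref{eq:tv} is then at most $\int_\Omega(P-P\circ\psi_\omega)\,d\nu$.

Divide $[0,\omega]$ into equal steps of size $\tau$ and telescope. The function $P-P\circ\psi_\tau$ is nonnegative, so a change of variables in each term gives
\[\int_\Omega(P-P\circ\psi_\omega)\,d\nu\le\frac{2\omega}\tau\int(P-P\circ\psi_\tau)\,d\nu=\frac{2\omega}\tau\big(1-\E J_{-\tau}(z_k)\big)\le-\frac{2\omega}\tau\E\log J_{-\tau}(z_k).\]
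By scaling invariance, the jump times of $z_k$ have intensity $c_k\,dx/x$ for a constant $c_k$. As $\tau\to0$, the last expression tends to
\[2\omega c_k\int\frac{\varphi'(x)}x\,dx=2\omega c_k\int\frac{\varphi(x)}{x^2}\,dx\le\frac{Cc_k\omega\ell'}{k^2}.\]

Finally, consider the number of jumps of $z_k$ in $(k/2,k/2+k^{2/3}]$. By Lemma~\ref{lem:rare} it is at most $2k^{2/3}$ outside a negligible event. It is also at most the number of points of $\Pi$ in $(k/2,k]\times(0,z_k(k/2)]$, whose second moment is polynomial in $k$ by (F1). So its mean is $O(k^{2/3})$, which gives $c_k\le Ck$. The bound becomes $Ck^{5\eps}\ell^{3/2}/k$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

We cut the fronts into blocks, compute the first two moments of a block above a bridge, and apply the martingale central limit theorem. Throughout this section,
\[0\le l,l'\le Ck^{1/6},\qquad q=k^{0.01},\qquad\ell\asymp k^{0.42},\qquad h=\ell/\lfloor k^{0.24}\rfloor\asymp k^{0.18}.\]
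In particular $lq\le h$ for large $k$.

\subsection{One block}

This subsection concerns the equilibrium model. Let $b(I)$ be the drop of the base staircase over $I$. If $|I|=a$, the joint density of $M\ge1$ jumps and drop $b$ is $e^{-a-b}a^Mb^{M-1}/(M!(M-1)!)$. In terms of the modified Bessel functions $\mathsf I_0,\mathsf I_1$ and $s=\sqrt{ab}$, the drop has density
\begin{equation}\label{eq:density}
\pi_a(b)=e^{-a-b}\sqrt{a/b}\;\mathsf I_1(2s)=\frac{a^{1/4}}{2\sqrt\pi\,b^{3/4}}\,e^{-(\sqrt a-\sqrt b)^2}\big(1+O(1/s)\big)
\end{equation}
for $s\ge1$. Given the drop, $M(M-1)$ has mean $s^2$. Also
\begin{equation}\label{eq:Phi}
\Phi(I):=\E[N_0(I)\mid b(I)]=\frac{s\,\mathsf I_0(2s)}{\mathsf I_1(2s)}=s+\tfrac14+O(1/s),
\end{equation}
and therefore
\begin{equation}\label{eq:bridgevar}
\Var(N_0(I)\mid b(I))=s/2+O(1).
\end{equation}
The function $\Phi$ depends only on $|I|\,b(I)$, so it is unchanged by scalings.

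For an interval $I$ of length $h$, let $\hat N_l(I)$ be the number of discontinuities of $\T_q^l\zeta_0$ in $I$, and put $\xi_l(I)=\hat N_l(I)-\hat N_0(I)$. These depend only on the data on $I$ and on the preceding interval of length $h$. By \eqref{eq:local}, $\hat N_l(I)=N_l(I)$ outside a negligible event.

We cap the local counts $\hat N_l$ at $k$, and we do the same for $N_0$ and $\Phi$ on intervals of length $O(k^{2/3})$. The latter changes \eqref{eq:Phi} and \eqref{eq:bridgevar} only negligibly in $L^1$. Every block variable below is then bounded by a power of $k$. So negligible events can be ignored in expectations, and bounds $\prec$ pass to conditional expectations.

\begin{lemma}\label{lem:center}
The variable $\E\big[\xi_l((h,2h])\mid b((0,2h])\big]$ has negligible $L^1$ norm.
\end{lemma}
\begin{proof}
Let $a=2h$. The event of zero drop is negligible, so condition on a drop $b>0$. Extend the data on $(0,a]$ periodically. This gives a staircase with $z(x+a)=z(x)-b$, and a Poisson process above it on the cylinder $\R^2/(a,-b)\Z$.

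Let $\nu$ be Lebesgue measure on such periodic staircases, with the jump points in one period as coordinates. Up to a constant, $\nu$ is the product of Lebesgue measure for $z(0)$ and the bridge law for the jumps. The staircase $\T z$ equals $z'$ when the jump points of $z'$ are present and the region between $z$ and $z'$ is empty. Its law is therefore
\[\mathbf 1\{z'>z\}\exp\Big(-\int_0^a(z'-z)\Big)\,\nu(dz').\]
A half turn of the plane preserves $\nu$ and area, and reverses the order of staircases. So this kernel also integrates to one in $z$, and $\nu$ is invariant. The kernel commutes with vertical shifts. Hence the jumps of each $\T^lz$ have the bridge law, and given $b$ all these staircases have the same expected number of jumps in $(h,2h]$.

Averaging over $b$, each $\T^lz$ is a free staircase on $(0,a]$, apart from the event of zero drop. So the hypothesis of \eqref{eq:local} holds for the periodic staircases outside a negligible event. When it holds, $\T^lz$ has exactly $\hat N_l((h,2h])$ jumps in $(h,2h]$, unless the cap is reached, which is negligible as well.
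\end{proof}

Cut a block $I$ of length $\ell$ into cells $I_0,I_1,\dots$ of length $h$, and set
\[Y_l(I)=N_0(I)-\Phi(I)+\sum_{j\ge1}\xi_l(I_j).\]
This is a function of the data on $I$.

\begin{lemma}\label{lem:block}
In equilibrium $Y_l\prec\ell^{1/2}$, the variable $\E[Y_l\mid b(I)]$ has negligible $L^1$ norm, and
\[\E[Y_lY_{l'}\mid b(I)]=\ell\,r(l-l')+O_\prec(\sqrt{h\ell}).\]
\end{lemma}
\begin{proof}
Write $b=b(I)$. Each $N_l$ is Poisson and $b-\ell\prec\ell^{1/2}$, which gives the first claim. For $j\ge1$, condition on $b$ and on the data outside $I_{j-1}\cup I_j$. For the data on these two cells, this is the same as conditioning on their drop. By Lemma~\ref{lem:center}, the conditional mean of $\xi_l(I_j)$ is negligible in $L^1$. This gives the second claim.

Outside a negligible event, $Y_{l'}=\sum_i\beta_i+\ell-\Phi(I)$, where $\beta_0=\hat N_0(I_0)-h$ and $\beta_i=\hat N_{l'}(I_i)-h$ for $i\ge1$. The conditioning just used determines $\Phi(I)$ and every $\beta_i$ with $|i-j|\ge2$. Up to a negligible error, therefore,
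\[\E[\xi_l(I_j)Y_{l'}\mid b]=\E[W_j\mid b],\qquad\text{where }\ W_j=\xi_l(I_j)\sum_{|i-j|\le1}\beta_i\prec h.\]
Suppose that $j$ is neither the first nor the last index in the sum defining $Y_l$. Then $W_j$ depends on four cells. Let $b'$ be their drop. Conditioning on $b$ multiplies the law of their data by $\pi_{\ell-4h}(b-b')/\pi_\ell(b)$ on $\{b'<b\}$. Since $b-\ell\prec\ell^{1/2}$ and $b'-4h\prec h^{1/2}$, formula \eqref{eq:density} shows that this ratio is $1+O_\prec(\sqrt{h/\ell})$. Hence
\[\E[W_j\mid b]=\E W_j+O_\prec(h\sqrt{h/\ell}).\]
By \eqref{eq:decay} and \eqref{eq:r}, $\E W_j$ differs negligibly from $h(r(l-l')-r(l'))$. The two exceptional indices contribute $O_\prec(h)$. Summing over $j$ gives
\[\E[(Y_l-Y_0)Y_{l'}\mid b]=\ell\big(r(l-l')-r(l')\big)+O_\prec(\sqrt{h\ell}).\]
By \eqref{eq:bridgevar}, $\E[Y_0^2\mid b]=\ell\,r(0)+O_\prec(\ell^{1/2})$. The last claim now follows from
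\[Y_lY_{l'}=(Y_l-Y_0)Y_{l'}+(Y_{l'}-Y_0)Y_0+Y_0^2.\qedhere\]
\end{proof}

\subsection{Summing the blocks}

We return to the quadrant and take $z_k$ as the base staircase. From now on $N_l$ counts the jumps of $z_{k+l}=\T^lz_k$, while $\hat N_l$, $\xi_l$, $\Phi$ and $Y_l$ are the same functions of the data as before. Let $\G_x$ be generated by the data on $(0,x]$.

\begin{lemma}\label{lem:transfer}
Let $k^{0.1}\le a\le k^{2/3}$ and $I=(x,x']\subset[k/2-a,k/2+a]$. Let $Y$ be a function of the data on $I$, bounded by a power of $k$. Suppose that in equilibrium $Y\prec B$ and $\E[Y\mid b(I)]-y\prec B'$, where $y$ is deterministic and $B,B'\ge1/k$. Then for the true fronts $Y\prec B$, and
\[\E\big|\E[Y\mid\G_x]-y\big|\prec B'+Ba^{3/2}/k.\]
\end{lemma}
\begin{proof}
Compute $\tilde Y$ from the same shifted points after resampling $z_k$ on $I$. Lemma~\ref{lem:rare} gives $Y,\tilde Y\prec B$, so we may truncate both at $k^\eps B$. Let $W$ be $\G_x$-measurable with $|W|\le1$. Resampling does not change $W$. By Lemma~\ref{lem:resample}, $\E[WY]-\E[W\tilde Y]\prec Ba^{3/2}/k$. The mean of $\tilde Y$ given $\G_x$ and $b(I)$ is the equilibrium conditional mean, evaluated at the drop of $z_k$. By Lemma~\ref{lem:rare} it equals $y+O_\prec(B')$. Take the supremum over $W$.
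\end{proof}

To apply the lemma to a block elsewhere, we first use the scaling that sends its left endpoint to $k/2$. Lengths of blocks and cells, and the range $q$, are always measured after this scaling.

Suppose we have $J$ such variables on disjoint intervals, each with negligible equilibrium conditional mean. Subtracting the conditional means given the past leaves orthogonal martingale differences. The $L^1$ norm of their sum is therefore
\begin{equation}\label{eq:sum}
O_\prec\big(B\sqrt J+BJa^{3/2}/k\big),\qquad\text{provided }B\ge1.
\end{equation}

\begin{lemma}[Martingale Approximation]\label{lem:mart}
Let $A=(x,x']$ with $x\asymp k$ and $\Theta=\log(x'/x)\asymp1$. Outside a negligible event,
\[N_l(A)=\tfrac k2\Theta+M_l+R_l,\qquad\text{where }\ \E|R_l|\prec k^{0.42}.\]
Here $M_l$ is a sum of $O(k^{0.58})$ martingale differences for $(\G_x)$, along a partition of $A$ that does not depend on $l$. Each difference has $L^4$ norm $O_\prec(k^{0.21})$, and the predictable covariations satisfy
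\[\E\big|\langle M_l,M_{l'}\rangle-\tfrac k2\Theta\,r(l-l')\big|\prec k^{0.88}.\]
\end{lemma}
\begin{proof}
Let $\mathcal D_j$ be the partition of $A$ into $2^j$ intervals with the same ratio of endpoints. Each has scaled length $\frac k2(\exp(2^{-j}\Theta)-1)$. Choose $j_0$ so that this length lies in $[k^{2/3}/4,k^{2/3}]$. Choose $j_1$ so that it is of order $k^{0.42}$, and call it $\ell$.

Apply Lemma~\ref{lem:rare} and scaling to each $z_{k+l}$. Outside a negligible event the hypothesis of \eqref{eq:local} holds around every block, so $\hat N_l=N_l$ on all cells. Then
\begin{equation}\label{eq:split}
N_l(A)=\sum_{I\in\mathcal D_{j_1}}Y_l(I)+\sum_{I\in\mathcal D_{j_1}}\xi_l(I_0)+\sum_{I\in\mathcal D_{j_1}}\Phi(I).
\end{equation}

Let $M_l$ be the first sum with the conditional mean given the past subtracted from each term. By Lemmas~\ref{lem:block} and~\ref{lem:transfer}, each subtracted mean is $O_\prec(\ell^{1/2})$ and has $L^1$ norm $O_\prec(\ell^2/k)$. There are $O(k/\ell)$ of them, so their sum has $L^1$ norm $O_\prec(\ell)$. The differences have $L^4$ norm $O_\prec(\ell^{1/2})$. Now apply the same lemmas to $Y_lY_{l'}$. Each conditional covariance is $\ell\,r(l-l')$, with an error of $L^1$ norm $O_\prec(\sqrt{h\ell}+\ell^{5/2}/k)$. Since $2^{j_1}\ell=\frac k2\Theta+O(\ell)$ and $k\sqrt{h/\ell}\asymp k^{0.88}$, the claims about $M_l$ follow.

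The terms of the second sum depend on disjoint intervals of length $2h$, and each is $O_\prec(h^{1/2})$. By Lemma~\ref{lem:center} and \eqref{eq:sum}, this sum has $L^1$ norm $O_\prec(\sqrt{hk/\ell})=O_\prec(k^{0.38})$.

For the third sum we pass from $\mathcal D_{j_1}$ to $\mathcal D_{j_0}$, one generation at a time. If $I\in\mathcal D_j$ has children $I'$ and $I''$, put
\[\Delta(I)=\Phi(I')+\Phi(I'')-\Phi(I).\]
In equilibrium, $\E[\Delta(I)\mid b(I)]=0$ by the tower property, up to the negligible effect of the cap. Write $\sqrt{ab}=\frac12(a+b)-\frac12(\sqrt a-\sqrt b)^2$ in \eqref{eq:Phi}. The linear terms cancel in $\Delta(I)$, so $\Delta(I)\prec1$. By \eqref{eq:sum}, each generation $j_0\le j<j_1$ contributes $O_\prec(k^{1/3})$ in $L^1$. There are $O(\log k)$ generations.

It remains to sum $\Phi$ over $\mathcal D_{j_0}$. Write $z_k(y)=\frac{k^2}{4y}(1+\alpha(y))$, where $\alpha\prec k^{-2/3}$ by \eqref{eq:shape}. For $I=(y,y']\in\mathcal D_{j_0}$, let $\delta=\log(y'/y)\asymp k^{-1/3}$. Then
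\[|I|\,b(I)=k^2\sinh^2(\delta/2)\Big(1+\alpha(y')+\frac{\alpha(y)-\alpha(y')}{1-e^{-\delta}}\Big).\]
Taking square roots and using \eqref{eq:Phi}, we find
\[\Phi(I)=\tfrac k2\delta+\tfrac k4\big(\alpha(y)-\alpha(y')\big)+O_\prec(1).\]
The middle terms telescope, and there are $O(k^{1/3})$ intervals. The total is $\frac k2\Theta+O_\prec(k^{1/3})$. Substituting the three sums into \eqref{eq:split} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:joint} and~\ref{thm:fbm}]
List the points of $\Pi$ in $(0,\infty)\times(0,\sqrt n]$ from left to right, and let $\tau$ be the abscissa of the $(n+1)$st. Then $\tau-\sqrt n\prec1$. The map $(x,y)\mapsto(x/\tau,y/\sqrt n)$ sends the first $n$ points to a uniform sample in the unit square and preserves their depths.

By \eqref{eq:shape}, $z_{k+l}$ enters the strip at abscissa $k^2/(4\sqrt n)+O_\prec(k^{1/3})$. By Lemma~\ref{lem:rare} and scaling, it has $O_\prec(k^{1/3+\eps})$ jumps in any given interval of length $k^{1/3+\eps}$ at abscissa of order $k$. Hence
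\[V_n(k+l,x)=N_l\Big(\frac{k^2}{4\sqrt n},\,x\sqrt n\Big]+O_\prec(k^{1/3}).\]
For this interval $\frac k2\Theta=\mu_n(k,x)$. Moreover $\mu_n(k+l,x)-\mu_n(k,x)=O(l)$, and $\mu_n(k,x)/\sqrt n\to v_\rho(x)$.

Fix finitely many values of $x$. Apply Lemma~\ref{lem:mart} to the consecutive intervals that they determine, and concatenate the martingales. Take any fixed linear combination of the variables in either theorem, with $m=1$ for Theorem~\ref{thm:joint}. It is a combination of centered counts whose coefficients have absolute sum $O(m^{1/3}k^{-1/2})$. It therefore equals a martingale plus a remainder outside a negligible event, with the following bounds:
\begin{align*}
L^1\text{ norm of the remainder}&\prec m^{1/3}k^{-0.08},\\
L^1\text{ error in the predictable variation}&\prec m^{2/3}k^{-0.12},\\
\text{sum of the fourth moments of the differences}&\prec m^{4/3}k^{-0.58}.
\end{align*}
All three tend to zero, because $m\le Ck^{1/6}$. The martingale central limit theorem~\cite[Corollary 3.1]{HH} and the Cram\'er-Wold device now give Gaussian limits. Their covariances are the limits of the corresponding combinations of $r(l-l')v_\rho(x\wedge x')$.

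Together with Lemma~\ref{lem:r1}, this proves Theorem~\ref{thm:joint}. For Theorem~\ref{thm:fbm}, use
\[\sum_{l=1}^i\sum_{l'=1}^jr(l-l')=\tfrac12\big(\sigma_i^2+\sigma_j^2-\sigma_{|i-j|}^2\big)\]
with $i=\lfloor ms\rfloor$ and $j=\lfloor ms'\rfloor$, and apply Theorem~\ref{thm:long}.
\end{proof}

\section{Conclusion}

We determined how the errors of the within-front transport equation are related across Pareto fronts. They are jointly Gaussian, with independent increments along a front and long memory across fronts. As a consequence, averaging the sizes of $m$ neighboring fronts reduces the error by a factor of order $m^{-1/3}$, and not by the factor $m^{-1/2}$ that independence would give.

Several questions remain open.
\begin{enumerate}
\item Theorem~\ref{thm:long} describes $r$ on average. It suggests that $r(l)\sim\frac29\kappa\,l^{-2/3}$, but we have not proved this, nor that $r(l)>0$ for $l\ge2$.
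\item The restriction $m\le n^{1/12}$ comes from the crude localization \eqref{eq:local} and from estimating each front separately. We do not expect it to be sharp.
\item We expect Theorem~\ref{thm:joint} to hold for smooth positive densities, with the same $r$ and with $v_\rho$ replaced by the solution of the transport equation along the front. Our proofs in Section~\ref{sec:one} use the independence of the two coordinates.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{ACO} B. Abbasi, J. Calder and A. M. Oberman. Anomaly detection and classification for streaming data using PDEs. arXiv:1608.04348.
\bibitem{AD} D. Aldous and P. Diaconis. Longest increasing subsequences: from patience sorting to the Baik-Deift-Johansson theorem. \emph{Bull. Amer. Math. Soc.} 36 (1999).
\bibitem{BHLT} Z.-D. Bai, H.-K. Hwang, W.-Q. Liang and T.-H. Tsai. Limit theorems for the number of maxima in random samples from planar regions. \emph{Electron. J. Probab.} 6 (2001).
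\bibitem{BDJ} J. Baik, P. Deift and K. Johansson. On the distribution of the length of the longest increasing subsequence of random permutations. \emph{J. Amer. Math. Soc.} 12 (1999).
\bibitem{BR} J. Baik and E. M. Rains. Limiting distributions for a polynuclear growth model with external sources. \emph{J. Stat. Phys.} 100 (2000).
\bibitem{BKS} H. van Beijeren, R. Kutner and H. Spohn. Excess noise for driven diffusive systems. \emph{Phys. Rev. Lett.} 54 (1985).
\bibitem{BO} A. Borodin and G. Olshanski. Stochastic dynamics related to Plancherel measure on partitions. arXiv:math-ph/0402064.
\bibitem{CEH} J. Calder, S. Esedo\=glu and A. O. Hero. A Hamilton-Jacobi equation for the continuum limit of nondominated sorting. \emph{SIAM J. Math. Anal.} 46 (2014).
\bibitem{CHH} J. Calvert, A. Hammond and M. Hegde. Brownian structure in the KPZ fixed point. arXiv:1912.00992.
\bibitem{CG05} E. Cator and P. Groeneboom. Hammersley's process with sources and sinks. \emph{Ann. Probab.} 33 (2005).
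\bibitem{CG06} E. Cator and P. Groeneboom. Second class particles and cube root asymptotics for Hammersley's process. \emph{Ann. Probab.} 34 (2006).
\bibitem{CP} L. Chen and F. Pu. Two-time spatial decorrelation for the flat KPZ fixed point. arXiv:2607.17113.
\bibitem{CH} I. Corwin and A. Hammond. Brownian Gibbs property for Airy line ensembles. \emph{Invent. Math.} 195 (2014).
\bibitem{DMO} J.-D. Deuschel, G. R. Moreno Flores and T. Orenshtein. Aging for the stationary Kardar-Parisi-Zhang equation and related models. arXiv:2006.10485.
\bibitem{EJS} E. Emrah, C. Janjigian and T. Sepp\"al\"ainen. Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285.
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{HNZ} M. He, C. P. Nguyen and N. Zeh. Maximal and convex layers of random point sets. \emph{Proc. LATIN} 2018.
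\bibitem{Kra} C. Krattenthaler. Growth diagrams, and increasing and decreasing chains in fillings of Ferrers shapes. \emph{Adv. Appl. Math.} 37 (2006).
\bibitem{Krug} J. Krug. Origins of scale invariance in growth processes. \emph{Adv. Phys.} 46 (1997).
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LM} M. L\"owe and F. Merkl. Moderate deviations for longest increasing subsequences: the upper tail. \emph{Comm. Pure Appl. Math.} 54 (2001).
\bibitem{LMR} M. L\"owe, F. Merkl and S. Rolles. Moderate deviations for longest increasing subsequences: the lower tail. \emph{J. Theoret. Probab.} 15 (2002).
\bibitem{Mac} I. G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}, 2nd ed. Oxford University Press, 1995.
\bibitem{PS} M. Pr\"ahofer and H. Spohn. Exact scaling functions for one-dimensional stationary KPZ growth. \emph{J. Stat. Phys.} 115 (2004).
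\bibitem{Pu} F. Pu. Ergodicity, CLT and asymptotic maximum of the Airy$_1$ process. arXiv:2311.11217.
\bibitem{Rains} E. M. Rains. A mean identity for longest increasing subsequence problems. arXiv:math/0004082.
\bibitem{Sep} T. Sepp\"al\"ainen. A microscopic model for the Burgers equation and longest increasing subsequences. \emph{Electron. J. Probab.} 1 (1996).
\end{thebibliography}

\end{document}
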